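\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
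\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Priori Excitation in Polynomial ODEs with a Fixed Non-Riccati Nonlinearity and Generic Linear Terms and Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies excitation in the system $\dot x=g(x)+Ax+c$ in $\R^n$, $n\ge2$, where $g$ is a fixed nonlinear polynomial field. Unless $g$ is a Riccati field, for almost all $(A,c)$ no nonconstant trajectory lies in an algebraic hypersurface. For Riccati fields this is false. After renumbering the variables, $A$ may be restricted to tridiagonal matrices, and to symmetric tridiagonal matrices if $g$ is a quadratic form preserving energy and volume. For almost all such parameters, a bounded trajectory is integrally exciting for all polynomial regressors exactly when its lower mean speed is positive, and persistently exciting for all of them exactly when its speed is bounded away from zero. No invariant measure is assumed and no initial state is excluded. The result is applied to damped and forced three-wave interactions and to hydrodynamic models.
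\end{abstract}

\section{Introduction}

Parameter estimation algorithms are usually justified by a persistent excitation (PE) condition or one of its weaker versions \cite{NA,AS}. Such a condition concerns a trajectory of the very system whose parameters are unknown. When no probing input is available, one would like to deduce it from the form of the equations.

Padoan, Scarciotti and Astolfi \cite{PSA} reduced PE for recurrent solutions of autonomous systems to a rank condition. Semenov and Fradkov \cite{SF} proved integral PE of the state for almost every initial condition of a conservative polynomial system, under a determinant condition that can be checked for almost all parameters at once. They named systems with dissipation as a direction for further work.

Dissipation changes the problem substantially. Long-term excitation is decided on an attractor, which usually has zero volume. Statements about almost every initial state or input, such as those of \cite{SF,BHOT}, give no information on this set. A limit cycle, for example, might be an algebraic curve, and then some polynomial regressor is not excited on it. Shumaylov et al.\ \cite{Shu} exclude such relations for chaotic attractors of dimension greater than $n-1$. For particular limit cycles, excitation has been observed numerically \cite{GAL}.

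The absence of invariant algebraic sets is also a classical subject. It was proved for generic foliations of the projective plane by Jouanolou \cite{Jou}, and in higher dimension by Lins Neto and Soares \cite{LNS} and by Coutinho and Pereira \cite{CP}. The version for generic polynomial fields on affine space is due to Coutinho; see \cite[Section 5.2]{Jao}. Further planar families are treated in \cite{FS}. In these theorems the nonlinear coefficients are generic. In physical models, however, those coefficients are tied together by conservation laws, so the models lie in a null set about which the theorems say nothing.

In the present paper the nonlinearity is fixed, and only a linear term and a constant force are generic. We show that in dimension $n\ge2$ this removes all algebraic relations from all nonconstant trajectories, with Riccati fields as the only nonlinear exception. It is enough to vary $4n-2$ suitably chosen coefficients, whatever the degree of the nonlinearity. For bounded trajectories this gives exact criteria for PE, for integral PE and for convergence of the gradient estimator. The result complements \cite{SF} and does not contain it, since the undamped system is a single, possibly exceptional, parameter value.

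The paper is organized as follows. Section \ref{sec:prelim} defines the excitation conditions. Section \ref{sec:problem} describes the class of systems. Section \ref{sec:main} states the main theorem and its consequences. Section \ref{sec:example} gives examples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomial Excitation}

A \emph{regressor} is a polynomial map $\phi:\R^n\to\R^m$ whose components are linearly independent polynomials. The affine regressor of \cite{SF} and any library of distinct monomials are examples. Along a trajectory we write $\phi(t)=\phi(x(t))$.

\begin{definition}[Integral and persistent excitation]
A bounded trajectory $x:[0,\infty)\to\R^n$ is \emph{integrally exciting} for $\phi$ if
\[
\liminf_{T\to\infty}\lambda_{\min}\Bigl(\frac1T\int_0^T\phi(t)\phi(t)^\top dt\Bigr)>0 .
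\]
It is \emph{persistently exciting} for $\phi$ if there are $\tau,\alpha>0$ such that $\int_t^{t+\tau}\phi\phi^\top\ge\alpha I$ for all $t\ge0$.
\end{definition}

The error $\tilde\xi$ of the gradient estimator with gain $\gamma>0$ satisfies
\begin{equation}\label{eq:gradient}
\dot{\tilde\xi}=-\gamma\,\phi(t)\phi(t)^\top\tilde\xi .
\end{equation}

\begin{definition}[Riccati field]
A vector field is a \emph{Riccati field} if it has the form $c_0+A_0x+(b\cdot x)\,x$ with constant $c_0$, $A_0$, $b$.
\end{definition}

\section{Problem Statement}\label{sec:problem}

Let $n\ge2$ and consider
\begin{equation}\label{eq:system}
\dot x=f(x)=g(x)+Ax+c,\qquad (A,c)\in\Xi=\cA\times\R^n .
\end{equation}
Here $g$ is a fixed real polynomial field of degree at least two. It may contain constant and linear terms of its own.

The space $\cA$ is specified by an undirected graph $G$ on $\{1,\dots,n\}$. In the \emph{general case}, $\cA$ consists of all real matrices with $A_{ik}=0$ whenever $i\ne k$ are not adjacent. In the \emph{symmetric case}, it consists of the symmetric matrices with this property, which describe damping and diffusive coupling. If $G$ is a path, the matrices are tridiagonal after renumbering. The field $g$ need not respect $G$.

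\begin{assumption}[Conditions]\label{ass}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The graph $G$ is connected.
\item There are an edge $\{i,k\}$ and a complex number $\theta\ne0$, with $\theta^2=-1$ in the symmetric case, such that at least one of the polynomials
\[
(\partial_i+\theta\partial_k)^2(\theta g_i-g_k),\qquad
\partial_j(\partial_i+\theta\partial_k)(\theta g_i-g_k),\quad j\notin\{i,k\},
\]
is not identically zero.
\end{enumerate}
\end{assumption}

Condition (A2) involves only second derivatives of $g$ and concerns a single edge. The next statement shows how mild it is. Call $\partial_j\partial_kg_i$ a \emph{cross derivative} if $i\notin\{j,k\}$, where $j=k$ is allowed.

\begin{proposition}[Checking nondegeneracy]\label{prop:check}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Consider the general case, with $G$ connected and $g$ not a Riccati field. Then (A2) holds if all cross derivatives vanish, or if some nonzero cross derivative $\partial_j\partial_kg_i$ has $\{i,k\}$ an edge. In particular, (A2) holds if $G$ joins $i\ne k$ whenever $g_i$ depends on $x_k$, and it holds for a suitable path $G$.
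\item In either case, (A2) holds if for some edge $\{i,k\}$ the polynomial $\partial_kg_i+\partial_ig_k$ depends on a third variable $x_j$.
\item In either case, if $g\neq0$ is homogeneous quadratic with $x\cdot g=0$ and $\operatorname{div}g=0$, then (A2) holds for a suitable path $G$.
\end{enumerate}
\end{proposition}

The main question is the following. Under Assumption \ref{ass} and for almost all $(A,c)$, can a trajectory other than an equilibrium satisfy a polynomial relation?

\section{Main Result}\label{sec:main}

It cannot, whatever the initial state and the degree of the relation.

\begin{theorem}[Absence of algebraic relations]\label{thm:main}
Let Assumption \ref{ass} hold. There is a countable union $\mathcal N\subset\Xi$ of proper algebraic subsets, hence a set of measure zero, with the following property. If $(A,c)\notin\mathcal N$, then no nonzero polynomial vanishes identically along a nonconstant real or complex solution of \eqref{eq:system}.
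\end{theorem}

The proof is given in Appendices \ref{app:lemmas} and \ref{app:main}. Together with Proposition \ref{prop:check}(a), the next statement shows that Riccati fields are exactly the nonlinear fields that no choice of $G$ can handle.

\begin{proposition}[The exception]\label{prop:riccati}
If $g$ is a Riccati field of degree two, then for any $G$ and almost all $(A,c)\in\Xi$ some nonconstant real trajectory of \eqref{eq:system} lies on a straight line.
\end{proposition}

Theorem \ref{thm:main} reduces excitation to a question about speed.

\begin{corollary}[Excitation criteria]\label{cor:pe}
Let Assumption \ref{ass} hold. For almost all $(A,c)$ the following is true for every trajectory bounded on $[0,\infty)$, every regressor $\phi$ and every $\tau>0$. There are $\alpha>0$ and $d\ge1$, depending on these data, such that
\begin{equation}\label{eq:loj}
\int_t^{t+\tau}\phi\phi^\top\ \ge\ \alpha\,|\dot x(t)|^d\,I,\qquad t\ge0 .
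\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item the trajectory is integrally exciting if $\liminf_{T\to\infty}\frac1T\int_0^T|\dot x|\,dt>0$;
\item it is persistently exciting if $\inf_{t\ge0}|\dot x(t)|>0$;
\item all solutions of \eqref{eq:gradient} tend to zero if $x(t)$ does not converge to an equilibrium, and they do so exponentially under the condition in (i).
\end{enumerate}
If the span of the components of $\phi$ contains a nonzero component of $f$, then the conditions in (i), (ii) and (iii) are also necessary for integral excitation, persistent excitation and convergence, respectively. If all equilibria are unstable, then almost every initial state with a bounded trajectory satisfies the condition in (iii).
\end{corollary}

The hypothesis for necessity holds for the regressor used to identify all coefficients of one of the equations. By (ii), every nonconstant periodic orbit is persistently exciting for regressors of all degrees. A single measured signal is already this rich.

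\begin{corollary}[One output]\label{cor:output}
Let Assumption \ref{ass} hold. For almost all $(A,c)$, every nonconstant polynomial $\eta$ and every nonconstant trajectory, the output $y(t)=\eta(x(t))$ and its derivatives $\dot y,\dots,y^{(n-1)}$ are algebraically independent. Hence Corollary \ref{cor:pe} applies to any linearly independent polynomials in $y,\dots,y^{(n-1)}$.
\end{corollary}

\section{Illustrative Examples}\label{sec:example}

\subsection{Three Waves with Damping and Forcing}

Take the model considered in \cite{SF},
\[
i\dot A_1=\kappa_1\overline{A_2}A_3,\qquad i\dot A_2=\kappa_2\overline{A_1}A_3,\qquad i\dot A_3=\kappa_3A_1A_2 ,
\]
with any fixed positive $\kappa_1,\kappa_2,\kappa_3$. Put $A_j=x_j+iy_j$ and write it as $\dot z=g(z)$ with $z=(x_1,y_1,x_2,y_2,x_3,y_3)$. This system conserves
\[
W=|A_1|^2/\kappa_1+|A_2|^2/\kappa_2+2|A_3|^2/\kappa_3 ,
\]
so no trajectory excites the full quadratic regressor.

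Now consider $\dot z=g(z)-Rz+c$ with $R$ symmetric and tridiagonal. The coordinates $y_1$ and $x_2$ are neighbours, and
\[
\frac{\partial\dot y_1}{\partial x_2}+\frac{\partial\dot x_2}{\partial y_1}=-(\kappa_1+\kappa_2)x_3
\]
for the field $g$. Proposition \ref{prop:check}(b) therefore applies. If $R$ is close to a positive diagonal matrix, then $\dot W<0$ for large $|z|$, and all trajectories are bounded. For almost all such $R$ and almost all $c$, the gradient estimator converges for every regressor along every trajectory that does not tend to an equilibrium.

\subsection{Application of the Main Theorem to Hydrodynamic Models}

Let $g\ne0$ be any homogeneous quadratic field preserving $|x|^2$ and volume, for example a Fourier--Galerkin truncation of the Euler equations on a torus. For positive definite $R$, all trajectories of $\dot x=g(x)-Rx+c$ are bounded. By Proposition \ref{prop:check}(c), after renumbering the modes, Corollary \ref{cor:pe} holds for all trajectories, for almost every positive definite tridiagonal $R$ and almost every $c$.

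In some models the condition on the motion can also be checked in advance. Let $g$ be the Lorenz field with the classical parameters $10$, $8/3$, $28$. Since $\partial_2g_1+\partial_1g_2$ depends on $x_3$, Assumption \ref{ass} holds for symmetric tridiagonal $A$. The absorbing ball and the three hyperbolic unstable equilibria persist for small $(A,c)$. So for almost all small $(A,c)$ and almost every initial state, the gradient estimator converges for every regressor.

\section{Conclusion}\label{sec:conclusion}

For a fixed non-Riccati polynomial nonlinearity in dimension at least two, generic linear terms and constant forcing remove every algebraic obstruction to excitation except equilibria. The hypothesis is checked on the second derivatives of the nonlinearity, without knowing the other parameters or the attractor.

The constants in \eqref{eq:loj} are not explicit, and the theorem does not decide whether a given parameter value is exceptional. The proof needs a connected graph of linear couplings. The case of purely diagonal damping with an arbitrary fixed nonlinearity is not settled here.

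\begin{appendices}

\section{Proofs of Propositions \ref{prop:check} and \ref{prop:riccati}}

\begin{proof}[Proof of Proposition \ref{prop:check}]
(a) Put $d_{ij}=\partial_i\partial_jg_i$ for $i\ne j$ and $d_{jj}=\frac12\partial_j^2g_j$. Suppose that (A2) fails, and expand its polynomials in powers of $\theta$. For every edge $\{i,k\}$ we obtain $\partial_j\partial_kg_i=0$ for all $j\ne i$, and $d_{ij}=d_{kj}$ for all $j$. By hypothesis all cross derivatives then vanish. By connectedness, $d_{ij}=b_j$ does not depend on $i$.

For $m\ne j$ we have $\partial_mb_j=\frac12\partial_j^2\partial_mg_j=\frac12\partial_jb_m$. Exchanging $j$ and $m$ shows that both sides vanish. Also $\partial_jb_j=\partial_m\partial_j^2g_m=0$. So $b$ is constant and $g-(b\cdot x)x$ is affine, a contradiction.

(b) For $\theta=\sqrt{-1}$, the real part of $(\partial_i+\theta\partial_k)(\theta g_i-g_k)$ is $-(\partial_kg_i+\partial_ig_k)$, and its imaginary part is $\partial_ig_i-\partial_kg_k$.

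(c) Every pair of indices is an edge of some path. Suppose that (A2) with $\theta=\sqrt{-1}$ fails for all pairs, and put $\Gamma_{ijk}=\partial_j\partial_kg_i$. By the computation in (b), $\Gamma_{ijk}+\Gamma_{kij}=0$ and $\Gamma_{iij}=\Gamma_{kkj}$ for distinct $i,j,k$. The identity $x\cdot g=0$ gives $\Gamma_{ijk}+\Gamma_{jki}+\Gamma_{kij}=0$ for all indices. Hence $\Gamma_{ijk}=0$ for distinct indices, $\Gamma_{jjj}=0$, and $\Gamma_{jii}=-2\Gamma_{iij}$. Finally, $\operatorname{div}g=0$ gives $(n-1)\Gamma_{iij}=0$ for $i\ne j$. Thus $g=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:riccati}]
With $x=u/w$, the system is the projectivization of
\[
\dot u=(A_0+A)u+(c_0+c)w,\qquad \dot w=-b\cdot u .
\]
This linear system has simple spectrum for $c=-c_0$ and a suitable large diagonal $A$, hence for almost all $(A,c)$. Its real invariant two-dimensional subspaces then span either $\R^{n+1}$ or an invariant hyperplane. Since $b\ne0$, the hyperplane $w=0$ is not invariant, so one of these subspaces is not contained in it. That subspace gives an invariant line in $\R^n$ with at most two equilibria.
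\end{proof}

\section{Technical Lemmas for the Main Theorem}\label{app:lemmas}

In this appendix and the next, all varieties and vector fields are complex. A \emph{very general} point of an irreducible variety is a point outside a countable union of proper subvarieties. Such points exist. We use the standard theorems on dimensions of intersections and fibres, including upper semicontinuity of local fibre dimension \cite{Mum}.

An \emph{exponential field} is a field $F=\CC(t,e^{\lambda_1t},\dots,e^{\lambda_mt})$. Two classical facts will be needed.
\begin{enumerate}[label=(F\arabic*)]
\item The transcendence degree of $\CC(e^{\lambda_1t},\dots,e^{\lambda_mt})$ is the rank of $\lambda_1,\dots,\lambda_m$ over $\QQ$, and $t$ is transcendental over this field.
\item A meromorphic function on $\CC$ that is algebraic over an exponential field has Nevanlinna characteristic $O(R)$. So it has $O(R)$ poles in $|t|\le R$, and it is of exponential type if it is entire.
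\end{enumerate}

\subsection*{The defect of a trajectory}

Let $\cP$ be the space of polynomial fields of degree at most $\deg g$. For $h\in\cP$, let $x(t)$ be the solution of $\dot x=h(x)$ with $x(0)=0$. Its \emph{defect} is
\[
\delta(h)=n-\trdeg_\CC\CC(x_1(t),\dots,x_n(t)),
\]
the codimension of the Zariski closure of the trajectory.

Let $r_m(h)$ be the dimension of the space of functions $p(x(t))$ with $\deg p\le m$. This is the Hilbert function of the closure, and it grows like $m^{n-\delta(h)}$. Hence
\[
\{\delta\ge s\}=\bigcup_{N\ge1}\cB_{s,N},\qquad
\cB_{s,N}=\{h:\ r_m(h)\le N(m+1)^{n-s}\text{ for all }m\}.
\]
The Taylor coefficients of $x(t)$ are polynomials in $h$, so $\cB_{s,N}$ is Zariski closed. It is invariant under linear changes of coordinates. It is also a cone, because multiplying $h$ by a scalar rescales time.

For an irreducible $Y\subset\cP$, put $\delta(Y)=\min_Y\delta$. By the above, this is the value of $\delta$ at a very general point of $Y$.

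Let $\cD$ be the space of diagonal fields $\dot x_i=v_i+\lambda_ix_i$. For $S\subset\{1,\dots,n\}$ and a subspace $E\subset\CC^S$ defined over $\QQ$, put
\[
Z(S,E)=\{v_i=0\text{ for }i\notin S,\ \ (\lambda_i)_{i\in S}\in E\}\subset\cD .
\]

\begin{lemma}[Diagonal fields]\label{lem:diag}
If $Z\subset\cD$ is closed and irreducible, then $\codim Z\ge\delta(Z)$. In the case of equality, $Z=Z(S,E)$ with $\dim E=n-\delta(Z)$, and no $\lambda_i$ vanishes identically on $Z$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $i$ with $v_i\not\equiv0$ on $Z$. Let $E$ be the smallest rational subspace with $Z\subset Z(S,E)$. Then $\codim Z\ge n-\dim E$.

The solution is $x_i=v_i(e^{\lambda_it}-1)/\lambda_i$, or $x_i=v_it$ if $\lambda_i=0$. At a very general point of $Z$, the numbers $\lambda_i$, $i\in S$, have rank $\dim E$ over $\QQ$. By (F1), $\delta(Z)=n-\dim E-1$ if one of them vanishes identically, and $\delta(Z)=n-\dim E$ otherwise. Both assertions follow, since $\lambda_i$ is unconstrained on $Z(S,E)$ for $i\notin S$.
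\end{proof}

Fix $1\le s\le n-1$ and $N$, and write $\cB=\cB_{s,N}$. For a linear space $\cU$ with $\cD\subset\cU\subset\cP$, call an irreducible component of $\cB\cap\cU$ \emph{critical in $\cU$} if it has codimension $s$ in $\cU$.

\begin{lemma}[Critical components]\label{lem:crit}
Let $\cD\subset\cU'\subset\cU\subset\cP$ be linear spaces.
\begin{enumerate}
\item Every component of $\cB\cap\cU$ has codimension at least $s$ in $\cU$.
\item If $C$ is critical in $\cU$, then $C\cap\cU'$ is a nonempty union of components critical in $\cU'$. If $\cU'\ne\cU$, then $C\not\subset\cU'$.
\item A connected algebraic subgroup of $GL_n(\CC)$ that preserves $\cU$ preserves each component critical in $\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
A component $C$ of $\cB\cap\cU$ is a closed cone, so it meets every linear subspace. The codimension in $\cU'$ of each component of $C\cap\cU'$ is at most the codimension of $C$ in $\cU$. Taking $\cU'=\cD$ and using Lemma \ref{lem:diag} gives (1). Applying (1) to $\cU'$ gives (2). For (3), a connected group permuting finitely many components fixes each of them.
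\end{proof}

The components critical in $\cD$ will be called \emph{resonances}. There are finitely many. Each has defect $s$ and the form $Z(S,E)$ described in Lemma \ref{lem:diag}. In particular, each is invariant under rescaling of the coordinates. A permutation of the coordinates takes resonances to resonances.

\subsection*{Two second-order equations}

The next two lemmas show that for two particular equations the inequality analogous to Lemma \ref{lem:diag} is strict. Fix an exponential field $F$. A set of coefficients and initial values is \emph{$r$-degenerate}, for $r\in\{1,2\}$, if it is a locally closed irreducible variety of codimension at most $r$, and
\[
\trdeg_FF(u,\dot u)\le2-r
\]
for the solution $u$ at each of its points.

\begin{lemma}[Quadratic oscillator]\label{lem:quad}
Consider the data $(a,b,u(0),\dot u(0))$, $a\ne0$, of nonconstant solutions of
\begin{equation}\label{eq:quad}
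\ddot u+5a\dot u+6a^2u=6u^2+b .
\end{equation}
They contain no $r$-degenerate set, for $r=1,2$.
\end{lemma}

The argument is an algebraic form of the Painlev\'e test, in the manner of the irreducibility proof for the first Painlev\'e equation \cite{Nis}. The solvable case $b=0$ is classical; see \cite{AZ}.

\begin{proof}
Put $w=\dot u+2au$ and $H=w^2-4u^3$. Then
\begin{equation}\label{eq:uw}
\dot u=w-2au,\qquad \dot w=6u^2+b-3aw,\qquad \dot H=2bw-6aH .
\end{equation}
Suppose that $u$ is nonconstant and $\trdeg_FF(u,w)\le1$. Adjoin the generators of $F$ to $\CC$ one at a time. Each step lowers the transcendence degree of $(u,w)$ by at most one. So this degree equals one over some differential subfield of $F$. Let $K$ be the algebraic closure of that subfield. Then $u\notin K$, since otherwise $w\in K$ too, and $K(u,w)$ is the function field of a curve over $K$.

We expand at the places of this curve in Puiseux series with coefficients in $K$. The time derivative of such a series is computed termwise, using \eqref{eq:uw} for $\dot u$.

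At a place where $u$ has a finite value $u_*\in K$, the function $w$ has no pole. Indeed, if its leading exponent in $u-u_*$ were $-p<0$, that of $\dot w$ would be $-2p-1$, contrary to \eqref{eq:uw}.

At a place over $u=\infty$, expand in decreasing powers of $u$. In the equation for $\dot w$, the terms $w\,\partial w/\partial u$ and $6u^2$ must balance. Thus $w=2u^{3/2}+\cdots$ for a suitable choice of the square root. Consequently, the derivative of a series with leading exponent $p\ne0$ has leading exponent $p+\frac12$. The derivative of a series with $p\le0$ has leading exponent less than $\frac12$.

Put $J=H-2bu+4ab\,w/u$. A direct calculation from \eqref{eq:uw} gives
\begin{equation}\label{eq:J}
\dot J+6aJ=20a^2b\,\frac wu+4ab\,\frac{bu-H}{u^2}.
\end{equation}
Suppose that $J$ has leading exponent $p>0$. Then the left side has exponent $p+\frac12$, and the right side has exponent at most $\max(\frac12,p-2)$. This is impossible, so $J$ has no pole. The left side now has exponent less than $\frac12$, while the coefficient of $u^{1/2}$ on the right is $40a^2b$. Therefore $b=0$.

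It follows that $H=J$ has no poles at all, so $H\in K$. By \eqref{eq:uw}, $H=H(0)e^{-6at}$. Let $\Lambda$ be the rational span of the exponents of $F$. By (F1),
\[
b=0,\qquad\text{and}\qquad H(0)=0\ \text{ or }\ a\in\Lambda .
\]
These data lie in countably many varieties of codimension two. This settles $r=1$.

Now let $u$ be algebraic over $F$. Put $z=e^{-at}$ and $u=a^2z^2W(z)$. Since $b=0$, we get $W''=6W^2$ and $H=a^6z^6(W'^2-4W^3)$. If $H(0)\ne0$, then $W$ is a nonconstant elliptic function. The number of poles of $u$ in $|t|\le R$ then grows exponentially, contrary to (F2). So $H(0)=0$, and $u$ is a nonconstant rational function of $e^{-at}$. Hence also $a\in\Lambda$. These data lie in countably many varieties of codimension three, which settles $r=2$.
\end{proof}

\begin{lemma}[Pumped linear oscillator]\label{lem:bessel}
The data $(p,q,\beta,u(0),\dot u(0))$, $\beta\ne0$, of the equation
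\begin{equation}\label{eq:bessel}
\ddot u+p\dot u+qu=\beta e^tu+1
\end{equation}
contain no $r$-degenerate set, for $r=1,2$.
\end{lemma}

\begin{proof}
Fix $p,q,\beta$ and put $K=F(e^{t/4},e^{-pt/2})$. Call a solution \emph{exceptional} if $\trdeg_KK(u,\dot u)\le1$.

Let $\Gamma$ be the identity component of the differential Galois group over $K$ of the field generated by all solutions. This field is the Picard--Vessiot extension of the homogeneous third-order equation obtained by differentiating \eqref{eq:bessel}. The group $\Gamma$ acts faithfully by affine maps on the plane of solutions of \eqref{eq:bessel}. By the Galois correspondence \cite{PS}, $\trdeg_KK(u,\dot u)$ is the dimension of the orbit of $u$. The linear part $\Gamma_0$ of $\Gamma$ lies in $SL_2$, because the Wronskian $e^{-pt}$ belongs to $K$.

The substitution $u=e^{-pt/2}y(\zeta)$, $\zeta=2\sqrt{-\beta}\,e^{t/2}$, turns the homogeneous equation into Bessel's equation of order $\nu$, where $\nu^2=p^2-4q$. There are two cases.
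\begin{itemize}
\item If $\nu\notin\frac12+\ZZ$, the Galois group of Bessel's equation over $\CC(\zeta)$ is $SL_2$ \cite{Kol}, so the equation cannot be solved in Liouvillian functions. The field $K$ is Liouvillian, and proper connected subgroups of $SL_2$ are solvable. Hence $\Gamma_0=SL_2$.
\item If $\nu\in\frac12+\ZZ$, the homogeneous equation has a basis $k_\pm e^{\pm i\zeta}$ with $k_\pm\in K$. By (F2), $e^{i\zeta}$ is transcendental over $K$. Hence $\Gamma_0$ is the diagonal torus of $SL_2$.
\end{itemize}
In both cases $\Gamma_0$ fixes no nonzero vector. So at most one solution is algebraic over $K$.

Suppose that $u$ is such a solution. It is entire, and $u(t+2\pi i)$ is also a solution algebraic over $K$. Hence $u$ is $2\pi i$-periodic, and by (F2) it is a finite sum $\sum_{k=k_0}^{k_1}u_ke^{kt}$ with $u_{k_0}u_{k_1}\ne0$. The highest term in \eqref{eq:bessel} gives $k_1=-1$, and the lowest gives $k_0^2+pk_0+q=0$. So $(p,q)$ lies on one of the lines
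\[
k^2+pk+q=0,\qquad k\in\ZZ .
\]
With uniqueness, this bounds the dimension of a $2$-degenerate set by two. Its codimension would be at least three, which settles $r=2$.

The translations in $\Gamma$ form a $\Gamma_0$-invariant linear space $U$. If $\dim U=2$, no solution is exceptional. If $U=0$, then $\Gamma$ is reductive and has a fixed point, which is an algebraic solution. If moreover $\Gamma_0=SL_2$, all other orbits have dimension two. If $\dim U=1$, then $\Gamma_0$ is the torus, and it acts on the quotient by $U$ with exactly one fixed point. The exceptional solutions then form one line.

Thus exceptional solutions exist only if $(p,q)$ lies on one of the above lines or on one of the parabolas $p^2-4q=\nu^2$, $\nu\in\frac12+\ZZ$. They can fill the plane of solutions only if $(p,q)$ lies on both a line and a parabola. A $1$-degenerate set would be dense in the set of all data over one of these curves. But at a very general point of that curve the exceptional solutions lie on a line. This settles $r=1$.
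\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cL$ be the complex space of fields $Ax+c$, the complexification of $\Xi$. For a field $h$, write $h_{x_0}=h(x_0+\cdot)$.

\medskip\noindent\textbf{Idea of the proof.}
If algebraic relations occur for a dense set of parameters, a dimension count produces a critical component. Being a cone, it contains a resonance. The edges of $G$ let us permute the coordinates of this resonance, and (A2) lets us replace $g$ by one of two simple fields. Lemmas \ref{lem:quad} and \ref{lem:bessel} then give a contradiction, except in one planar case that is treated separately.

\medskip\noindent\textbf{Step 1: a dimension count.}
For $1\le s\le n-1$ and $N\ge1$, consider the closed set
\[
\cW=\{(x_0,\ell)\in\CC^n\times\cL:\ (g+\ell)_{x_0}\in\cB_{s,N}\}.
\]
The numbers $r_m$ are the same at all points of a trajectory, so $\cW$ is invariant under the local flow of $g+\ell$.

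Suppose that a nonconstant trajectory of $g+\ell$ satisfies a polynomial relation. Its Zariski closure has dimension $n-s$ for some $s$ in the above range. For some $N$, the fibre of $\cW$ over $\ell$ contains the trajectory, and hence has dimension at least $n-s$. It suffices to prove, for each $s$ and $N$, that the set of $\ell$ with such a fibre is not Zariski dense. Indeed, a proper algebraic subset of $\cL$ meets $\Xi$ in a proper algebraic subset.

Assume the contrary. Then $\cW$ has a component $\cV$ that dominates $\cL$ and has dimension at least $\dim\cL+n-s$. The fibre of $\cW$ over $x_0$ is isomorphic to the slice $\eps=1$ of the cone
\[
\cB\cap(\cL+\CC g_{x_0}),
\]
where $\eps$ is the coefficient of $g_{x_0}$. By Lemma \ref{lem:crit}, this slice has dimension at most $\dim\cL-s$. Therefore $\cV$ also dominates $\CC^n$, and $\dim\cV=\dim\cL+n-s$. For general $x_0$, the closed cones over the components of the fibre $\cV_{x_0}$ are critical in $\cL+\CC g_{x_0}$.

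\medskip\noindent\textbf{Step 2: permuting the resonances.}
Take an edge, numbered $\{1,2\}$, and a number $\theta$ of the kind allowed in (A2). Put
\[
\cM=\cD+\CC\,(x_2\partial_1-\theta^2x_1\partial_2)\subset\cL .
\]
Use the coordinates $y_1=\theta x_1+x_2$, $y_2=\theta x_1-x_2$, and $y_j=x_j$ for $j\ge3$. In these coordinates $\cM$ consists of all fields
\begin{equation}\label{eq:M}
\dot y_1=w_1+\sigma y_1+a_{12}y_2,\qquad
\dot y_2=w_2+a_{21}y_1+\sigma y_2,\qquad
\dot y_j=v_j+\lambda_jy_j\quad(j\ge3).
\end{equation}
The subspace $\cD$ is given by $a_{12}=a_{21}$. On it, $\sigma=(\lambda_1+\lambda_2)/2$ and $a_{12}=(\lambda_1-\lambda_2)/2$.

The torus $\mathbb T$ of rescalings of $y_1,\dots,y_n$ preserves $\cM$. It contains the map $y_2\mapsto-y_2$, which exchanges $\theta x_1$ and $x_2$.

Let $C$ be critical in $\cL+\CC g_{x_0}$. By Lemma \ref{lem:crit}, $C\cap\cM$ is $\mathbb T$-invariant, and $C\cap\cD$ is a nonempty union of resonances. So this union is invariant under the transposition of $1$ and $2$. This applies to every edge, with $\theta=\sqrt{-1}$. By (A1), $C\cap\cD$ is invariant under all permutations of the coordinates.

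From now on, $\cM$ and $\mathbb T$ refer to the edge and the number $\theta$ given by (A2). Say that a resonance $Z$ \emph{survives} a nonlinear field $h\in\cP$ if $Z$ lies in a component critical in $\cM+\CC h$. Equivalently, the set
\[
\{(\eps,\ell)\in\CC\times\cM:\ \eps h+\ell\in\cB\}
\]
has local dimension at least $\dim\cM+1-s$ at every point of $\{0\}\times Z$. By upper semicontinuity of fibre dimension, survival is a Zariski closed condition on nonlinear fields $h$. By Lemma \ref{lem:crit}(2), every resonance in $C$ survives $g_{x_0}$, and so do all its permutations.

In Steps 3--6 we prove the following.

\smallskip\noindent\emph{Claim. If all permutations of a resonance $Z$ survive all translates of $g$, then $n=2$ and $Z$ is $Z_0=\{\lambda_1+\lambda_2=0\}$.}

\smallskip
There are finitely many resonances, and survival is closed in $x_0$. So the Claim implies that, for general $x_0$, a component critical in $\cL+\CC g_{x_0}$ can contain no resonance other than $Z_0$. For $n\ge3$ this contradicts Step 1. The case $n=2$ is finished in Step 7.

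\medskip\noindent\textbf{Step 3: simplifying the nonlinearity.}
Let $\Sigma$ be the set of nonlinear $h\in\cP$ such that all permutations of $Z$ survive all translates of $h$. It contains $g$ and is closed among nonlinear fields. It is invariant under translations, multiplication by nonzero scalars, and addition of elements of $\cM$. It is also $\mathbb T$-invariant: if $C\supset Z$ is critical in $\cM+\CC h$, then every $\mathbb T$-image of $C$ contains the invariant set $C\cap\cM$, and hence contains $Z$.

In Steps 3--6, $\partial_j$ stands for $\partial/\partial y_j$. The second component of $g$ in the coordinates $y$ is $\psi=\theta g_1-g_2$. Condition (A2) says that $\partial_1^2\psi\not\equiv0$ or, after renumbering, $\partial_3\partial_1\psi\not\equiv0$. Translate so that the first of these derivatives that is not identically zero does not vanish at the origin.

Substitute $\tau y_2$ for $y_2$, multiply the field by $\tau$, and let $\tau\to0$. The limit $\psi|_{y_2=0}\,\partial_2$ belongs to $\Sigma$. By rescaling any $y_j$ with $j\ge3$, we may also set that variable to zero in $\psi$.

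If $\partial_1^2\psi(0)\ne0$, keep only $y_1$ and subtract the affine part, which lies in $\cM$. Substitute $\tau y_1$ for $y_1$ and divide by $\tau^2$. In the limit we find
\[
h_{\rm I}=y_1^2\,\partial_2\in\Sigma .
\]

If $\partial_1^2\psi\equiv0$, keep only $y_1$ and $y_3$. The field is then $(\psi_0(y_3)+y_1\psi_1(y_3))\partial_2$ with $\psi_1'(0)\ne0$. Substituting $y_1/\tau$ for $y_1$ and multiplying by $\tau$ removes $\psi_0$ in the limit. Subtract $\psi_1(0)y_1\partial_2$, substitute $\tau y_3$ for $y_3$, and divide by $\tau$. The limit is a nonzero multiple of $y_1y_3\partial_2$. After a translation,
\[
h_{\rm II}=y_3(1+y_1)\,\partial_2\in\Sigma .
\]
Let $h$ denote whichever of $h_{\rm I}$, $h_{\rm II}$ has been obtained.

\medskip\noindent\textbf{Step 4: choice of the permutation.}
Write $Z=Z(S,E)$. The set $S$ is nonempty because $s<n$. Call an index $i$ \emph{redundant} if, at a very general point of $Z$, the function $x_i(t)$ is algebraic over the other coordinates. Redundant indices exist because $s\ge1$, and every $i\notin S$ is redundant.

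Unless $n=2$ and $Z=Z_0$, we can replace $Z$ by a permutation such that the index $1$ is redundant and, on $Z$,
\begin{equation}\label{eq:choice}
\begin{aligned}
&(v_1,v_2)\not\equiv0\ \text{ and }\ \lambda_1+\lambda_2\not\equiv0 &&\text{if }h=h_{\rm I},\\
&v_3\not\equiv0&&\text{if }h=h_{\rm II}.
\end{aligned}
\end{equation}
If some index lies outside $S$, put it in position $1$. Put an element of $S$ in position $2$ or $3$, respectively. Since $\lambda_1$ is then unconstrained, \eqref{eq:choice} holds.

If $S$ contains all indices, put any redundant index in position $1$. This suffices for $h_{\rm II}$. For $h_{\rm I}$, put in position $2$ an index $j$ with $\lambda_1+\lambda_j\not\equiv0$. If there is none and $n\ge3$, then $\lambda_2\equiv\lambda_3\not\equiv0$. In that case $2$ and $3$ are both redundant, and we move them to the first two positions. If there is none and $n=2$, then $Z=Z_0$.

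Assume that such a permutation has been made, and let $C\supset Z$ be critical in $\cM+\CC h$. We shall derive a contradiction.

\medskip\noindent\textbf{Step 5: the feedback loop is closed on $C$.}
We show that $\eps a_{12}\not\equiv0$ on $C$, where $\eps$ is the coefficient of $h$. Lemma \ref{lem:crit}(2) gives $\eps\not\equiv0$.

Suppose that $a_{12}\equiv0$ on $C$. Then $\lambda_1\equiv\lambda_2$ on $Z$, so $1,2\in S$, and $w_1\sigma\not\equiv0$ on $Z$. Let $C_0$ be a component of $C\cap\cM$ containing $Z$. It is critical in $\cM$, so it is not contained in $\cD$. Hence $a_{21}\not\equiv0$ on $C_0$.

Take $\ell\in C_0$ with $w_1\sigma a_{21}\lambda_3\cdots\lambda_n\ne0$. Solving \eqref{eq:M} gives $\CC(y_1,y_2)=\CC(t,e^{\sigma t})$. Let $\ell'$ be obtained from $\ell$ by setting $a_{21}=0$. For $\ell'$ the corresponding field is $\CC(e^{\sigma t})$. By (F1),
\[
\delta(\ell')=\delta(\ell)+1\ge s+1 .
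\]
But the linear map $\ell\mapsto\ell'$ fixes $Z$, and $\delta(Z)=s$. So $\delta(\ell')\le s$ for very general $\ell\in C_0$, a contradiction.

\medskip\noindent\textbf{Step 6: reduction to a second-order equation.}
Write $\cM+\CC h=\CC^6\times\cD'$. The first factor has coordinates $w_1,w_2,\sigma,a_{12},a_{21},\eps$. The second is the space of diagonal fields in $y_3,\dots,y_n$, and these variables evolve independently of $y_1,y_2$. Let $C'$ be the closure of the projection of $C$ to $\cD'$. Defects in $\cD'$ are computed in dimension $n-2$. For $n=2$, the space $\cD'$ is a point with defect zero.

Since the index $1$ is redundant, $y_3,\dots,y_n$ have transcendence degree at least $n-s-1$ at a very general point of $Z$. Hence $\delta(C')\le s-1$. Put
\[
r=s-\delta(C')\ge1 .
\]
By Lemma \ref{lem:diag}, $\codim C'\ge s-r$, so $\dim C-\dim C'\ge6-r$.

Take a very general point of $C$, and let $Y\subset\CC^6$ be a component through it of its fibre over $\cD'$. Then $\codim Y\le r$. On $Y$, the functions $y_3,\dots,y_n$ are fixed and have transcendence degree $n-2-s+r$. All $n$ coordinates have transcendence degree at most $n-s$. With $F=\CC(t,e^{\lambda_3t},\dots,e^{\lambda_nt})$, it follows that
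\begin{equation}\label{eq:rel}
\trdeg_FF(y_1,y_2)\le2-r\quad\text{everywhere on }Y .
\end{equation}
In particular, $r\in\{1,2\}$. By the choice of the point, any of finitely many polynomials that do not vanish identically on $C$ may be assumed nonzero on $Y$, after passing to an open subset of $Y$.

By Step 5 we may therefore assume $\eps a_{12}\ne0$. Put
\[
\Delta=\sigma^2-a_{12}a_{21},\qquad \chi=a_{12}w_2-\sigma w_1,\qquad \mu=\eps a_{12}.
\]
Then $(\sigma,\Delta,\chi,w_1,\mu,a_{12})$ are coordinates on $\{\eps a_{12}\ne0\}\subset\CC^6$, and $F(y_1,y_2)=F(y_1,\dot y_1)$. Eliminating $y_2$ gives
\[
\ddot y_1-2\sigma\dot y_1+\Delta y_1=\chi+\mu h_2,\qquad y_1(0)=0,\quad\dot y_1(0)=w_1 ,
\]
where $h_2$ is the second component of $h$.

\emph{Case $h=h_{\rm I}$.} By \eqref{eq:choice}, we may assume $\sigma\ne0$ and $(w_1,w_2)\ne0$, so $y_1$ is nonconstant. Put
\[
a=-\frac{2\sigma}5,\qquad u_0=\frac{6a^2-\Delta}{12},\qquad b=6u_0^2+\Delta u_0+\frac{\mu\chi}6,\qquad u=u_0+\frac{\mu y_1}6 .
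\]
Then $u$ solves \eqref{eq:quad} with $u(0)=u_0$ and $\dot u(0)=\mu w_1/6$. The four data of that equation, together with $\mu$ and $a_{12}$, are again coordinates. Fixing $\mu$ and $a_{12}$ cuts out of $Y$ a set with an $r$-degenerate component, by \eqref{eq:rel}. This contradicts Lemma \ref{lem:quad}.

\emph{Case $h=h_{\rm II}$.} By \eqref{eq:choice} and Lemma \ref{lem:diag}, we may assume $y_3=\rho(e^{\lambda t}-1)$ with $\lambda=\lambda_3\ne0$ and $\rho=v_3/\lambda_3\ne0$. We may also assume $\chi+\Delta\ne0$, since this polynomial equals $\lambda_1\lambda_2$ at the points of $Z$ with $v=0$. In the time variable $\lambda t$, the function $u=\lambda^2(1+y_1)/(\chi+\Delta)$ solves \eqref{eq:bessel} with
\[
p=-\frac{2\sigma}\lambda,\quad q=\frac{\Delta+\mu\rho}{\lambda^2},\quad \beta=\frac{\mu\rho}{\lambda^2},\quad
u(0)=\frac{\lambda^2}{\chi+\Delta},\quad \dot u(0)=\frac{\lambda w_1}{\chi+\Delta}.
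\]
These five data and $a_{12}$ are coordinates. Fixing $a_{12}$ gives an $r$-degenerate set, contrary to Lemma \ref{lem:bessel}. The Claim is proved.

\medskip\noindent\textbf{Step 7: the planar case.}
Let $n=2$, so that $s=1$. Then $\cV$ is a hypersurface $P(x,A,c)=0$ with $P$ irreducible. Let $P_*$ be the part of $P$ of highest degree $k$ in $(A,c)$.

For general $x_0$, the zero set of $P_*(x_0,\cdot)$ is the intersection of $\{\eps=0\}$ with the closed cone over $\cV_{x_0}$. Up to translation by $x_0$, which does not change $A$, it is a union of components critical in $\cL$. By Step 2, each of them contains $Z_0$. Each is invariant under $GL_2$ in the general case, and under $\mathbb T$ in the symmetric case, where $\cL=\cM$. In both cases the orbit of $Z_0$ is dense in $\{\tr A=0\}$. Hence
\[
P_*=P_0(x)(\tr A)^k
\]
for a nonzero polynomial $P_0$.

Since $\cV$ is invariant under the flow,
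\[
(g+Ax+c)\cdot\nabla_xP=QP
\]
for a polynomial $Q$ of degree at most one in $(A,c)$. Let $Q_1$ be its part of degree one. The terms of degree $k+1$ give $(Ax+c)\cdot\nabla P_0=Q_1P_0$. Comparing coefficients of $c$ shows that $P_0$ divides its partial derivatives. So $P_0$ is constant, $Q_1=0$, and $Q$ depends only on $x$.

Now substitute $c=-Ax-g(x)$. The left side vanishes. The polynomial $P$ does not, because its part of degree $k$ in $A$ remains $P_0(\tr A)^k$. Therefore $Q=0$, and $P$ is a first integral.

For a nonempty open set of parameters, near $c=-g(0)$ and a large negative multiple of the identity for $A$, the system has an asymptotically stable equilibrium. A first integral is constant on its basin. So $P$ does not depend on $x$, which is impossible because $\cV$ dominates $\cL$. This completes the proof.
\end{proof}

\section{Proofs of the Corollaries}

The map $(x,A)\mapsto(A,-Ax-g(x))$ parametrizes equilibria. It acts between spaces of equal dimension, and its Jacobian is not identically zero. So for almost all $(A,c)$ the set of complex equilibria is finite and nonempty.

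Let $\mu_i$ be the eigenvalues of $A+Dg(x)$. The product $\prod_{i\le j}(\mu_i+\mu_j)$ is a nonzero polynomial in $(x,A)$, as one sees by adding a large multiple of the identity to $A$. The image of its zero set has measure zero. So for almost all $(A,c)$ every real equilibrium is hyperbolic. Fix $(A,c)\notin\mathcal N$ with both properties.

\begin{proof}[Proof of Corollary \ref{cor:pe}]
Let $K$ be the closure of the forward trajectory and $\Phi^t$ the flow. The matrix
\[
M(x)=\int_0^\tau\phi(\Phi^tx)\phi(\Phi^tx)^\top dt
\]
is real analytic near $K$. By Theorem \ref{thm:main} and analyticity in $t$, it is positive definite wherever $f(x)\ne0$.

We use the {\L}ojasiewicz inequality \cite{BM}: if the zero set of one analytic function lies in that of another, then on a compact set the modulus of the first is at least a constant times a power of the modulus of the second. Thus $\det M\ge\alpha'|f|^d$ on $K$, and we may take $d\ge1$. Since $M$ is bounded on $K$, this gives \eqref{eq:loj}. Statement (ii) is immediate. Statement (i) follows by integrating \eqref{eq:loj} in $t$ and applying Jensen's inequality.

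For (iii) we use the usual estimate for the gradient algorithm; compare \cite{AS}. Put $e=\phi^\top\tilde\xi$, $V=|\tilde\xi|^2$ and $B=\sup|\phi|$. Integrating \eqref{eq:gradient} gives, in $L^2(t,t+\tau)$,
\[
\|\phi(\cdot)^\top\tilde\xi(t)\|\le(1+\gamma\tau B^2)\|e\|,\qquad V(t)-V(t+\tau)=2\gamma\|e\|^2 .
\]
By \eqref{eq:loj}, for a nonzero solution, $\log V(t)-\log V(t+\tau)\ge\beta|\dot x(t)|^d$ with a constant $\beta>0$. Integrating and using the monotonicity of $V$, we get
\[
V(T+\tau)\le V(0)\exp\Bigl(-\frac\beta\tau\int_0^T|\dot x|^d\,dt\Bigr).
\]
If $x(t)$ does not converge to one of the finitely many equilibria, then $\dot x\not\to0$. Since $\dot x$ is uniformly continuous, the integral diverges. Under the condition in (i) it grows at least linearly. This proves (iii).

For necessity, let $u\cdot\phi$ be a multiple of a component of $f$, with $|u|=1$. Then $|u\cdot\phi(t)|\le C|\dot x(t)|$. Since $\dot x$ is bounded, integral excitation implies the condition in (i). Gronwall's inequality gives $|\dot x(t')|\le C_\tau|\dot x(t)|$ for $t'\in[t,t+\tau]$, so persistent excitation implies the condition in (ii).

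If $x(t)$ converges to an equilibrium, it does so exponentially, by hyperbolicity. Hence $u\cdot\phi\in L^2(0,\infty)$. The solution of \eqref{eq:gradient} with $\tilde\xi(t_0)=u$ satisfies $\|e\|_{L^2(t_0,\infty)}^2\le1/(2\gamma)$, and therefore
\[
|u\cdot\tilde\xi(t)-1|\le\sqrt{\gamma/2}\,\|u\cdot\phi\|_{L^2(t_0,\infty)},\qquad t\ge t_0 .
\]
For large $t_0$ this solution does not tend to zero.

Finally, the stable manifold of a hyperbolic unstable equilibrium has measure zero. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:output}]
Let $L_f$ denote differentiation along $f$. By Theorem \ref{thm:main}, it suffices to show that the polynomials $\eta,L_f\eta,\dots,L_f^{n-1}\eta$ are algebraically independent. If they are not, differentiating a relation of minimal order and degree shows that all the $L_f^j\eta$ together have transcendence degree less than $n$.

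Let $x_*$ be a complex equilibrium, and put
\[
X=\{x\in\CC^n:\ \eta(x)=\eta(x_*),\ \ L_f^j\eta(x)=0\text{ for all }j\ge1\}.
\]
Finitely many of these equations define $X$. So $X$ is the fibre through $x_*$ of a polynomial map whose image has dimension less than $n$. Hence $\dim X\ge1$, and $X$ contains a point that is not an equilibrium. The nonzero polynomial $\eta-\eta(x_*)$ vanishes along the trajectory of that point, contrary to Theorem \ref{thm:main}.
\end{proof}

\end{appendices}

\end{document}
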